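# Estimation of High-Dimensional Single-Index Models without Sparsity: The Role of Non-Normal Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether sparsity is needed to estimate a single-index model whose $p\gg n$ covariates have a Gaussian copula. The answer depends on the margins. For smooth non-normal margins, all ratios $\beta_j/\beta_1$ can be estimated at the minimax sup-norm rate $\sqrt{\log p/n}$. The link and the margins are unknown, and both the coefficient vector and the precision matrix may be fully dense. If either margin in a ratio is normal, no uniformly consistent estimator exists once $p$ is a large multiple of $n^2$. When the two margins depart from normality by amounts $\eta_1$ and $\eta_j$, we obtain the high-probability bound $\sqrt{\log p/n}/(\eta_1\eta_j)$ and show that it is optimal for $p\ge n^3$. Each ratio is computed from normal scores, a single-pass recursion and a ridge regression with three unknowns.

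**Keywords:** average derivatives; dense coefficients; Gaussian copula; minimax rates; single-index models

## 1 Introduction

A single-index model links a scalar response to $p$ covariates through

$$Y_i=m(X_i^\top\beta)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad i=1,\dots,n,\tag{1.1}$$

where the link $m$ and the unit vector $\beta$ are unknown. The average derivative estimator (ADE) of Härdle and Stoker (1989) rests on integration by parts. If $X$ has a sufficiently regular density $f$, then

$$\mathbb E[m'(X^\top\beta)]\,\beta=-\mathbb E[Y\,\nabla\log f(X)].\tag{1.2}$$

With a known score $\nabla\log f$, this identity remains useful in high dimensions (Yang et al., 2017). Liu and Tao make it feasible by giving $X$ a Gaussian copula with unknown margins. Their rates depend on the sparsity of both $\beta$ and the precision matrix $\Omega$ of the copula.

In discussing their simulations, Liu and Tao note that the infeasible ADE, with the true score and no thresholding, has maximal coordinate error $O_p(\sqrt{\log p/n})$. That benchmark uses no sparsity. Can a feasible estimator reach it when both $\beta$ and $\Omega$ are dense? Gaussian linear regression suggests that it cannot, because there even one coefficient is out of reach (Cai and Guo, 2017; Bradic et al., 2022). We show that this obstruction comes from the normal margins, and that it disappears for other margins with the same copula.

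The paper makes three contributions. First, we estimate the ratios $\theta_j:=\beta_j/\beta_1$, which are also the ratios of the average derivatives, at the benchmark rate. The link need not be monotone, and only the eigenvalues of $\Omega$ are restricted. Second, we determine the cost of being close to normality. It is governed by the *product* of the two departures from normality, so margins that depart equally must do so by about $n^{-1/4}$. Third, we show that the unit-norm coefficients themselves cannot be estimated in this class, which is why ratios are the right target.

**Related Literature.** Existing methods for (1.1) with $p\gg n$ rely on sparsity or on a known covariate law (Radchenko, 2015; Yang et al., 2017; Dai et al., 2021; Eftekhari et al., 2021; Liu and Tao). In linear regression, either one of the two sparsity conditions can be dropped. Javanmard and Montanari (2014) allow a dense precision matrix, and Bradic et al. (2022) allow dense coefficients. We know of no earlier consistent estimator for (1.1) when $p\gg n$, the covariate law is unknown and both objects are dense.

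Our identification argument is closest to the copula correction for endogeneity of Park and Gupta (2012), analyzed by Breitung et al. (2024). They study linear models of fixed dimension, *assume* that the confounding is linear in the normal score of a regressor, and use non-normality to separate the two. We prove that an analogous structure arises by itself for the confounding left by dense covariates. Mackey et al. (2018) and Jin et al. (2025) find another benefit of non-normality, in partially linear models with independent treatment noise. Their rates are powers of nuisance estimation errors, whereas we never estimate the regression function. The removal of an unknown link by comparing two partial derivatives goes back at least to Horowitz (2001).

Our recursion applies the approachability idea of Blackwell (1956), as do online algorithms for multicalibration (Gupta et al., 2021). Its clipped exponential weights follow Clarkson et al. (2012). The device of hiding a confounder in a random direction, used in our lower bounds, comes from the Gaussian literature cited above.

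**Notation.** We write $|\cdot|_q$ for vector norms, $\|\cdot\|_q$ for $L^q$ norms of random variables, and $e_k$ for the $k$-th basis vector. The standard normal distribution function and density are $\Phi$ and $\phi$. The index is $T:=X^\top\beta$. Put

$$N:=\lfloor n/5\rfloor,\qquad \lambda:=\sqrt{\log(np)/N},$$

and let $[x]$ denote $x$ clipped to the interval from $-\lambda^{-1/2}$ to $\lambda^{-1/2}$. Scalar functions act on vectors coordinatewise.

**Organization.** Section 2 describes the estimator, Section 3 gives the upper and lower bounds, and Section 4 concludes. The appendices contain all proofs.

## 2 Semiparametric Estimation

Under a Gaussian copula, $X_l=g_l(Z_l)$, where $Z\sim\mathbb N(0,\Sigma)$, $\Sigma=\Omega^{-1}$ is a correlation matrix, and $g_l=F_l^{-1}\circ\Phi$ for the marginal distribution function $F_l$. The $l$-th margin is normal exactly when $g_l'$ is constant.

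### 2.1 A Moment Condition with Three Unknowns

We first explain the idea informally. The score involves the columns of $\Omega$. In place of the $k$-th column, take any vector $\omega_k$ of bounded Euclidean norm such that $\delta_k:=\Sigma\omega_k-e_k$ has entries of order $\lambda$. Stein's identity turns multiplication by $\omega_k^\top Z$ into the directional derivative $D_k:=(e_k+\delta_k)^\top\nabla_z$, and

$$D_k\,m(T)=m'(T)\Big\{\beta_kg_k'(Z_k)+\sum_{l=1}^p\delta_{kl}\beta_lg_l'(Z_l)\Big\}.\tag{2.1}$$

For dense $\beta$, the sum in (2.1) can be of order one. Its *standard deviation*, however, is only of order $|\delta_k|_\infty|\beta|_2\lesssim\lambda$. All the confounding therefore reduces to one number $\gamma_k$, the mean of the sum. Cross-multiplying (2.1) for $k=1$ and $k=j$ removes the link:

$$\{\beta_jg_j'(Z_j)+\gamma_j\}\,D_1m(T)-\{\beta_1g_1'(Z_1)+\gamma_1\}\,D_jm(T)\approx0.\tag{2.2}$$

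After division by $\beta_1$, this is a linear equation in three unknowns. It separates $\beta_k$ from $\gamma_k$ when $g_k'$ is not constant.

### 2.2 Two-Stage Estimation

Split the first $5N$ observations into five consecutive folds of size $N$. The constants $K$, $L$ and $r$ are those of Section 3.1.

**Step E1 (i). Marginal Features.** Let $\hat F_l$ be the empirical distribution function of the $l$-th covariate in the first fold. For the remaining observations, form Winsorized normal scores (Liu et al., 2009) and their paired differences:

$$W_{il}:=\Phi^{-1}\big(\lambda^2\vee\hat F_l(X_{il})\wedge(1-\lambda^2)\big),\qquad V_i:=W_i-W_{i+N}.$$

With $\hat g_l:=\hat F_l^{-1}\circ\Phi$, estimate $g_l'$ by

$$s_l(z):=\frac1\lambda\int_0^{\sqrt\lambda}\{\hat g_l(z+u)-\hat g_l(z-u)\}\,du.$$

**Step E1 (ii). An Approximate Inverse.** For a given coordinate $k$, start from $S_N=0\in\mathbb R^p$. For $i=N+1,\dots,2N$, set

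$$u_i:=\sinh(\lambda S_{i-1}),\qquad v_i:=\frac{Ku_i}{|u_i|_2},\qquad S_i:=S_{i-1}+e_k-\tfrac12[V_i]\,[V_i^\top v_i],\tag{2.3}$$

with $v_i=0$ if $u_i=0$. Return $\hat\omega_k:=N^{-1}\sum_iv_i$.

**Step E2. Solving the Moment Condition.** Fix $j\ge2$. For $k\in\{1,j\}$ and a function $\varphi$ of $(z_1,z_j)$, define the weighted ADE

$$\hat A_k(\varphi):=\frac1N\sum_{i=3N+1}^{4N}[Y_i]\Big\{\varphi(W_{i1},W_{ij})\,[\hat\omega_k^\top V_i]-\partial_k\varphi(W_{i1},W_{ij})\Big\}.\tag{2.4}$$

Let $h:=1/(64rL^4)$ and $\chi(u):=(1-u^2)_+^3$. Let $\mathcal D$ be the finite set of functions $\psi(z)=\chi(z_1/h-a)\chi(z_j/h-b)$, with $a,b\in\mathbb Z$, whose supports lie in $[-r+2,r-2]^2$. For $t=(t_0,t_1,t_2)$, the sample version of (2.2) is

$$\hat\Gamma_\psi(t):=\hat A_1\big(\psi\cdot\{t_0s_j(z_j)+t_2\}\big)-\hat A_j\big(\psi\cdot\{s_1(z_1)+t_1\}\big).$$

The estimator is $\hat\theta_j:=\hat t_0$, where

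$$\hat t:=\arg\min_{t\in\mathbb R^3}\ \sum_{\psi\in\mathcal D}\hat\Gamma_\psi(t)^2+\lambda^2|t|_2^2.\tag{2.5}$$

Since $\hat\Gamma_\psi$ is affine in $t$, problem (2.5) has a closed-form solution. One ratio takes $O(np\log n)$ operations.

**Remark 2.1.** The CLIME of Cai et al. (2011), which Liu and Tao use, approximately inverts an *estimate* of $\Sigma$. Equation (2.1) requires an approximate inverse of $\Sigma$ itself. The usual passage from one to the other costs a factor $|\omega_k|_1$, which is unbounded here. Proposition 1 shows that (2.3) avoids this factor. It does not require $\hat\omega_k$ to be close to a column of $\Omega$.

## 3 Theoretical Results

### 3.1 Rate of Convergence

Fix $K,L\ge1$ and $r\ge r_0(K)$, where $r_0(K)$ is given by Lemma 2. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(K,L,r)$. Let $J\subset\{2,\dots,p\}$ be the coordinates of interest.

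**Assumption 1.** The data are i.i.d. from (1.1), with $\mathbb EY^4\le K$, $|\beta|_2=1$ and $\beta_1\ge1/K$.

**Assumption 2.** $X_l=g_l(Z_l)$ with $Z\sim\mathbb N(0,\Sigma)$, where the correlation matrix $\Sigma$ has eigenvalues in $[1/K,K]$. Each $g_l$ is strictly increasing and locally absolutely continuous, and $\mathbb Eg_l'(Z_l)^2\le K$.

**Assumption 3.** The link is twice continuously differentiable, with $|m'|\le K$, $|m''|\le K$ and $|\mathbb Em'(T)|\ge1/K$.

**Assumption 4.** For each $k\in J\cup\{1\}$, the function $g_k$ is twice continuously differentiable on $[-r,r]$. For some $\eta_k\in[0,1]$ and every closed interval $I\subset[-r,r]$ of length $1/r$,

$$\max_I|g_k''|\le L\eta_k,\qquad \max_Ig_k'-\min_Ig_k'\ge\eta_k/L.$$

**Remark 3.1.** The number $\eta_k$ measures the departure from normality, and the estimator does not use it. Any $C^2$ function that is affine on no interval satisfies Assumption 4 with $\eta_k=1$ and some $L$. This covers every non-normal margin with real-analytic $g_k$. Assumptions 2 and 4 thus allow uniform, exponential, logistic and lognormal margins, and Student margins with more than two degrees of freedom. Covariates outside $J\cup\{1\}$ may be normal and need not have smooth densities.

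**Theorem 1 (Non-asymptotic Bound).** *Let Assumptions 1 to 4 hold and let $\log(np)\le cn$. With probability at least $1-C(np)^{-3}$,*

$$|\hat\theta_j-\theta_j|\le\frac{C}{\eta_1\eta_j}\sqrt{\frac{\log(np)}{n}}\qquad\text{for all }j\in J.\tag{3.1}$$

Here and below, $1/0=\infty$. Thresholding now gives variable selection in dense models, and it exploits any sparsity that $\beta$ happens to have.

**Corollary 1 (Thresholding).** *Suppose also that $\eta_k\ge\eta>0$ for $k\in J\cup\{1\}$. Let $\lambda_\theta:=C\eta^{-2}\sqrt{\log(np)/n}$, with $C$ from (3.1), and let $\check\theta_j:=\operatorname{sign}(\hat\theta_j)(|\hat\theta_j|-\lambda_\theta)_+$. On the event of Theorem 1, $\check\theta_j=0$ whenever $\beta_j=0$, and $\check\theta_j$ has the sign of $\beta_j$ whenever $|\theta_j|>2\lambda_\theta$. Moreover,*

$$\sum_{j\in J}(\check\theta_j-\theta_j)^2\le\sum_{j\in J}\min\{\theta_j^2,4\lambda_\theta^2\}.$$

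### 3.2 Minimax Lower Bounds

Let $\mathcal P$ be the set of laws satisfying Assumptions 1 to 4 for given $J$ and $(\eta_k)$. Take $K$ larger than an absolute constant and $L$ larger than a constant depending on $r$. The infima below run over all estimators.

**Theorem 2 (Lower Bounds).**

*(i) Let $J=\{2\}$, $\eta_1,\eta_2\in[0,1]$ and $7n/\sqrt p\le\alpha\le1/10$. Then*

$$\inf_{\tilde\theta}\sup_{P\in\mathcal P}P\left(|\tilde\theta-\theta_2|\ge\frac14\min\Big\{1,\frac{1}{\eta_1\eta_2}\sqrt{\frac{\log(1/\alpha)}n}\Big\}\right)\ge\alpha.$$

*(ii) Let $J=\{2,\dots,\lfloor p/2\rfloor\}$, let all $\eta_k$ equal $\eta$, and let $p\ge Cn^2$. Then*

$$\inf_{\tilde\theta}\sup_{P\in\mathcal P}P\left(\max_{j\in J}|\tilde\theta_j-\theta_j|\ge\frac12\min\Big\{1,\frac1\eta\sqrt{\frac{\log p}n}\Big\}\right)\ge\frac12.$$

*(iii) In the setting of (ii), $\ \inf_{\tilde\beta_1}\sup_{P\in\mathcal P}P(|\tilde\beta_1-\beta_1|\ge1/8)\ge1/3$.*

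For $p\ge n^3$ and large $n$, we may take $\alpha=7p^{-1/6}$ in part (i). This shows that (3.1), whenever it is below one, is the optimal high-probability bound jointly in $n$, $p$, $\eta_1$ and $\eta_j$. For fixed $\eta>0$, part (ii) shows that $\sqrt{\log p/n}$ is also the minimax sup-norm rate at a fixed confidence level.

**Remark 3.2.** In the proof, $\eta_k=0$ corresponds to an exactly normal margin. One normal margin therefore rules out uniform consistency for the ratio. If $\eta_1=\eta_2=\eta$ and $p\ge n^3$ is polynomial in $n$, consistency is possible when $n\eta^4/\log n\to\infty$ and impossible when $n\eta^4$ stays bounded. The product $\eta_1\eta_2$ appears because a change in the link can absorb the nonlinearity of one margin. Only its interaction with the other margin remains visible.

## 4 Conclusion

A Gaussian copula with non-normal margins can replace both sparsity assumptions in a high-dimensional single-index model. After a linear correction on the scale of the normal scores, dense confounding enters each derivative of the index through one constant. Non-normality separates that constant from the coefficient.

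Some questions remain open. We have not derived a limiting distribution. For one ratio at a fixed confidence level, our upper and lower bounds differ by a factor $\sqrt{\log p}$. The lower bounds do not cover $p\ll n^2$. Finally, the tuning uses $(K,L,r)$ and was chosen to keep the proofs short; we have not studied finite-sample performance.

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

Bradic, J., Fan, J., and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, 50:615–639.

Breitung, J., Mayer, A., and Wied, D. (2024). Asymptotic properties of endogeneity corrections using nonlinear transformations. *Econometrics Journal*, 27. arXiv:2207.09246.

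Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45:615–646.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607.

Clarkson, K. L., Hazan, E., and Woodruff, D. P. (2012). Sublinear optimization for machine learning. *Journal of the ACM*, 59(5).

Dai, R., Song, H., Barber, R. F., and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

Eftekhari, H., Banerjee, M., and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research*, 22.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 150.

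Gupta, V., Jung, C., Noarov, G., Pai, M. M., and Roth, A. (2021). Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 84:986–995.

Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica*, 69:499–513.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10:2295–2328.

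Liu, R. and Tao, J. Estimation and inference of semiparametric single-index models with high-dimensional covariates. Manuscript, Emory University and University of Washington.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*.

Park, S. and Gupta, S. (2012). Handling endogenous regressors by joint estimation using copulas. *Marketing Science*, 31:567–586.

Radchenko, P. (2015). High dimensional single index models. *Journal of Multivariate Analysis*, 139:266–282.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Z., Balasubramanian, K., and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

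## Appendix A: Proofs of Main Results

"With high probability" means outside an event of probability at most $C(np)^{-3}$. In the proofs for Section 3.1, the condition $\log(np)\le cn$ lets us take $\lambda$ smaller than any given constant.

**Proof of Theorem 1.** Work on the events of Lemma 3 and Propositions 1 and 2. Fix $j\in J$ with $\eta_1\eta_j>0$. Take $w$, $z^0$ and $c_0$ from Lemma 2, and $\gamma_1,\gamma_j$ from Proposition 2. Define

$$\Delta_t(z):=\{t_0g_j'(z_j)+t_2\}\{\beta_1g_1'(z_1)+\gamma_1\}-\{g_1'(z_1)+t_1\}\{\beta_jg_j'(z_j)+\gamma_j\}$$

and $\Gamma_\psi(t):=\int\psi w\Delta_t\,dz$.

*Step 1: the sample moments.* Proposition 2 gives

$$\hat A_1(\psi s_j)=\int\psi w\,s_j\,(\beta_1g_1'+\gamma_1)\,dz+O(\lambda).$$

By Lemma 2(ii) and (B.1), the compactly supported function $\psi w$ is $C$-Lipschitz. Integrating by parts in $z_j$ and using Lemma 3(ii),

$$\Big|\int\psi w\,(s_j-g_j')(\beta_1g_1'+\gamma_1)\,dz\Big|=\Big|\int\partial_j(\psi w)\,(\tilde g_j-g_j)(\beta_1g_1'+\gamma_1)\,dz\Big|\le C\lambda.$$

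The same argument applies to $\hat A_j(\psi s_1)$, and Proposition 2 handles $\hat A_1(\psi)$ and $\hat A_j(\psi)$ directly. By linearity,

$$|\hat\Gamma_\psi(t)-\Gamma_\psi(t)|\le C\lambda(1+|t|_2)\qquad\text{for all }t\in\mathbb R^3,\ \psi\in\mathcal D.\tag{A.1}$$

*Step 2: the ridge solution.* The point $t^*:=(\beta_j,\gamma_1,\gamma_j)/\beta_1$ satisfies $\Delta_{t^*}=0$ and $|t^*|_2\le C$. By (A.1), the criterion in (2.5) is at most $C\lambda^2$ at $t^*$, and hence also at $\hat t$. Thus $|\hat t|_2\le C$ and $|\hat\Gamma_\psi(\hat t)|\le C\lambda$. Applying (A.1) again,

$$\max_{\psi\in\mathcal D}|\Gamma_\psi(\hat t)|\le C\lambda.\tag{A.2}$$

*Step 3: identification.* The square $\mathcal R:=z^0+[-1/r,1/r]^2$ lies in $[-r+2,r-2]^2$. On it, $w$ has constant sign and $|w|\ge c_0$. For $k\in\{1,j\}$, let $I_k$ be the closed interval of length $1/r$ centered at $z_k^0$, and put

$$q_k:=\frac L{\eta_k}\Big(g_k'-\min_{I_k}g_k'\Big).$$

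By Assumption 4, $q_k$ takes both values $0$ and $1$ on $I_k$ and is $L^2$-Lipschitz. Since $r\ge3$, we also have $|q_k|\le L^2$ on $\mathcal R$. Expand

$$\Delta_{\hat t}=a_{00}+a_{10}q_1+a_{01}q_j+a_{11}q_1q_j,\qquad a_{11}=\frac{\eta_1\eta_j\beta_1}{L^2}(\hat\theta_j-\theta_j),$$

and let $\bar a$ be the largest absolute value of the four coefficients.

There are four points of $I_1\times I_j$ at which $(q_1,q_j)$ runs through $\{0,1\}^2$. Each coefficient is a signed sum of at most four values of $\Delta_{\hat t}$ at these points. So $|\Delta_{\hat t}(z^*)|\ge\bar a/4$ at one of them.

On $\mathcal R$, both partial derivatives of $\Delta_{\hat t}$ are bounded by $2L^4\bar a$. By the choice of $h$, the square $z^*+[-2h,2h]^2$ lies in $\mathcal R$, and on this square $\Delta_{\hat t}$ differs from $\Delta_{\hat t}(z^*)$ by at most $8L^4h\bar a\le\bar a/8$. The square contains the support of some $\psi\in\mathcal D$. The integrand of $\Gamma_\psi(\hat t)$ then does not change sign, so

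$$|\Gamma_\psi(\hat t)|\ge\frac{c_0\bar a}8\int\psi\,dz\ge c|a_{11}|\ge c\,\eta_1\eta_j|\hat\theta_j-\theta_j|.$$

Together with (A.2), this proves (3.1). □

**Proof of Corollary 1.** If $|\hat\theta_j-\theta_j|\le\lambda_\theta$, then $\check\theta_j$ lies between $0$ and $\theta_j$ and within $2\lambda_\theta$ of $\theta_j$. All three claims follow. □

**Proof of Theorem 2.** We use the laws $Q=Q(a,b,\kappa)$ and the notation of Appendix C. By Lemma 5, $Q^n$ is within $7n/\sqrt p$ in total variation of a mixture of sampling laws from $\mathcal P$, all of which have $\theta_j=b_j/b_1$ for $j\le p_1$.

Two $\{\pm1\}$-valued laws with means $\mu,\mu'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $2(\mu-\mu')^2$. Hence, if the conditional means of $Y$ under $Q$ and $Q'$ differ by at most $d$, then

$$\mathrm{KL}(Q^n,Q'^n)\le2nd^2.\tag{A.3}$$

(i) Suppose first that $\eta_1\le\eta_2$. For $t\in[0,1/2]$, let $Q_t$ have parameters

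$$b=(1-t)e_1+e_2,\qquad a=te_1-e_2,\qquad\kappa=t\sigma_1/2.$$

Then $U=U_t=Z_1+(1-t)\sigma_1\sin Z_1+\sigma_2\sin Z_2$, so the parameters are admissible. The ratio $b_2/b_1=1/(1-t)$ differs from its value at $t=0$ by at least $t$.

The conditional mean of $Y$ is $e^{-9}f(t)$, where $f(t)=\sin U_t+(t\sigma_1/2)\sin2U_t$. Differentiation gives

$$f'(t)=\sigma_1\cos U_t\,(\sin U_t-\sin Z_1)-t\sigma_1^2\sin Z_1\cos2U_t.$$

Therefore $|f'(t)|\le\sigma_1(\sigma_1+\sigma_2)+\sigma_1^2\le3\sigma_1\sigma_2$. If $\eta_1>\eta_2$, exchange the roles of the two coordinates. The ratio becomes $1-t$, and the same bounds hold.

Choose $t=\frac12\min\{1,(\eta_1\eta_2)^{-1}\sqrt{\log(1/\alpha)/n}\}$. By (A.3), $\mathrm{KL}(Q_t^n,Q_0^n)\le0.01\log(1/\alpha)$. Every test between two laws has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Here this is at least $\frac14\alpha^{0.01}\ge2\alpha$. Passing to the two mixtures lowers it by at most $7n/\sqrt p\le\alpha$. An estimate with error below $t/2$ identifies the mixture, which proves (i).

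(ii) Put $t=\min\{1,\eta^{-1}\sqrt{\log p/n}\}$. For $j\in J$, let $Q_{(j)}:=Q(-te_j,\,e_1+te_j,\,0)$, and let $Q_*:=Q(0,e_1,0)$. Under $Q_{(j)}$ we have $U=X_1+t\sigma_j\sin Z_j$, so the parameters are admissible. By (A.3), $\mathrm{KL}(Q_{(j)}^n,Q_*^n)\le0.01\log p$.

By Fano's inequality, every rule for recovering $j$ has average error probability at least

$$1-\frac{0.01\log p+\log2}{\log|J|},$$

which exceeds $3/4$ for large $p$. Passing to the mixtures costs at most $1/4$ when $p\ge Cn^2$. Their ratio vectors are at distance $t$ from each other in the sup-norm, which proves (ii).

(iii) The law $Q_*$ belongs to $\mathcal P$, with link $e^{-9}\sin(\cdot)$ and $\beta_1=1$. Every component of its approximating mixture has $\beta_1=1/\sqrt2$. These values differ by more than $1/4$, while the total variation distance is at most $1/3$. □

## Appendix B: Technical Proofs Related to Results in Section 3.1

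Assumptions 1 to 4 are in force. For $k\in J\cup\{1\}$, Assumption 2 gives a point of $[-1,1]$ at which $(g_k')^2\le2K$. With Assumption 4, this yields

$$|g_k'|+|g_k''|\le C\quad\text{on }[-r,r].\tag{B.1}$$

### B.1 Auxiliary Lemmas

The first lemma is a case of the results of Guo and Zhang (2022). We include the short proof.

**Lemma 1.** *For square-integrable $f_l(Z_l)$, we have $\operatorname{Var}\sum_lf_l(Z_l)\le K\sum_l\operatorname{Var}f_l(Z_l)$.*

*Proof.* Let $a_d\in\mathbb R^p$ collect the coefficients of $f_1,\dots,f_p$ on the orthonormal Hermite polynomial of degree $d$. The left side equals $\sum_{d\ge1}a_d^\top\Sigma^{\circ d}a_d$, where $\circ$ denotes the entrywise product. By the Schur product theorem, $K\mathbb I-\Sigma^{\circ d}=(K\mathbb I-\Sigma)\circ\Sigma^{\circ(d-1)}$ is positive semidefinite. □

**Lemma 2.** *Under Assumptions 1 to 3 alone, there are $r_0\ge3$ and $c_0,C_0>0$, depending only on $K$, with the following property. For every $j\ge2$, some function $w$ of $z=(z_1,z_j)$ satisfies:*

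*(i) $\mathbb E[m'(T)f(Z_1,Z_j)]=\int fw\,dz$ whenever $f(Z_1,Z_j)$ is integrable.*

*(ii) $|w(z)-w(z')|\le C_0\{|z-z'|_\infty+|g_1(z_1)-g_1(z_1')|+|g_j(z_j)-g_j(z_j')|\}$.*

*(iii) For some $z^0\in[-r_0+3,r_0-3]^2$, $w$ has constant sign and $|w|\ge c_0$ on $z^0+[-1/r_0,1/r_0]^2$.*

*Proof.* Let $Z_-$ collect the other coordinates, and let $\pi(z\mid Z_-)$ be the conditional density of $(Z_1,Z_j)$. Set

$$w(z):=\mathbb E\Big[m'\Big(\beta_1g_1(z_1)+\beta_jg_j(z_j)+\sum_{l\ne1,j}\beta_lg_l(Z_l)\Big)\,\pi(z\mid Z_-)\Big].$$

Part (i) is Fubini's theorem. The conditional covariance is the inverse of a principal submatrix of $\Omega$, so its eigenvalues lie in $[1/K,K]$. Thus $\pi$ and its gradient are bounded in terms of $K$, and (ii) follows from Assumption 3.

Choose $M$ with $4K\Phi(-M)=1/(2K)$. By (i), $|\int_{[-M,M]^2}w\,dz|\ge1/(2K)$. Hence $|w(z^0)|\ge2c_0:=1/(8KM^2)$ for some $z^0\in[-M,M]^2$. For $x,x'\in[-M-1,M+1]$, the Cauchy–Schwarz inequality gives

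$$|g_l(x)-g_l(x')|^2\le K|x-x'|/\phi(M+1).$$

So near $z^0$, the function $w$ has a modulus of continuity depending only on $K$. Part (iii) follows for a large enough $r_0\ge M+3$. □

In the next two lemmas, norms refer to new observations, conditionally on the first fold. Zhao (2026) gives an in-sample analogue of Lemma 3(i).

**Lemma 3.** *With high probability, both of the following hold.*

*(i) $\|W_l-Z_l\|_2\le C\lambda$ for all $l\le p$.*

*(ii) For all $k\in J\cup\{1\}$, on $[-r+2,r-2]$, the function $s_k$ is bounded by $C$, is $C$-Lipschitz, and has an antiderivative $\tilde g_k$ with $|\tilde g_k-g_k|\le C\lambda$.*

*Proof.* It suffices to treat one coordinate with failure probability $C(np)^{-4}$. Let $\mathbb F$ be the empirical distribution function of the uniform variables $\Phi(Z_{il})$, $i\le N$. Recall that $N\lambda^2=\log(np)$.

(i) Write $\hat u:=\lambda^2\vee\mathbb F(u)\wedge(1-\lambda^2)$. We must bound $\int_0^1\{\Phi^{-1}(\hat u)-\Phi^{-1}(u)\}^2du$. The function $\rho:=\phi\circ\Phi^{-1}=1/(\Phi^{-1})'$ is concave and vanishes at $0$ and $1$. Therefore

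$$\rho(u)\ge c\min\{u,1-u\},\qquad\rho(v)\ge\rho(u)\min\Big\{\frac vu,\frac{1-v}{1-u}\Big\}.\tag{B.2}$$

Apply the Chernoff bound $\Pr(\mathbb F(u)\le u/2)\le e^{-Nu/8}$ at the points $u=2^d\cdot32\lambda^2\le1$, $d\ge0$. Use also $\Pr(\mathbb F(\lambda^2)\ge6\lambda^2)\le2^{-6N\lambda^2}$. With the required probability, $\mathbb F(u)\ge u/4$ for all $u\ge32\lambda^2$ and $\mathbb F(\lambda^2)\le6\lambda^2$. The mirror-image bounds hold for $1-\mathbb F$.

For $u<\lambda^2$, we then have $u<\hat u\le6\lambda^2$. By (B.2), the integrand is at most $C\log^2(6\lambda^2/u)$, so this range contributes at most $C\lambda^2$. The same is true of $u>1-\lambda^2$.

On the remaining range, $\hat u\ge u/32$ and $1-\hat u\ge(1-u)/32$. By (B.2),

$$|\Phi^{-1}(\hat u)-\Phi^{-1}(u)|\le32\,|\bar\zeta(u)|,\qquad\bar\zeta:=\frac1N\sum_{i\le N}\zeta_i,\qquad\zeta_i(u):=\frac{\mathbf 1\{\Phi(Z_{il})\le u\}-u}{\rho(u)}.$$

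View the $\zeta_i$ as centered i.i.d. elements of the Hilbert space $H=L^2[\lambda^2,1-\lambda^2]$. From (B.2),

$$\|\zeta_i\|_H\le B:=C/\lambda,\qquad\mathbb E\|\zeta_i\|_H^2\le C\log(1/\lambda^2)\le C\log(np).$$

In particular $\mathbb E\|\bar\zeta\|_H\le C\lambda$. For a unit vector $f\in H$, extended by zero, $\langle\zeta_i,f\rangle$ is a function of $Z_{il}$ with derivative $-f(\Phi(Z_{il}))$. Its variance is at most one by the Gaussian Poincaré inequality.

For centered i.i.d. vectors with norm at most $B$ and all such variances at most one, the inequality of Bousquet (2002) gives

$$\Pr\Big(\|\bar\zeta\|_H>2\mathbb E\|\bar\zeta\|_H+\sqrt{2x/N}+2Bx/N\Big)\le e^{-x}.$$

Taking $x=4\log(np)$ yields $\|\bar\zeta\|_H\le C\lambda$, which proves (i).

(ii) By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_u|\mathbb F^{-1}(u)-u|\le2\lambda$ with the required probability. Since $\hat g_k=g_k\circ\Phi^{-1}\circ\mathbb F^{-1}\circ\Phi$, (B.1) gives $|\hat g_k-g_k|\le C\lambda$ on $[-r+1,r-1]$. It follows that $|s_k|\le C$ on $[-r+2,r-2]$. Almost everywhere on that interval,

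$$|s_k'(z)|=\lambda^{-1}\big|\hat g_k(z+\sqrt\lambda)-2\hat g_k(z)+\hat g_k(z-\sqrt\lambda)\big|\le C.$$

Let $\tilde g_k$ be the convolution of $\hat g_k$ with the triangular density on $[-\sqrt\lambda,\sqrt\lambda]$. Then $\tilde g_k'=s_k$. The symmetry of this density and (B.1) give $|\tilde g_k-g_k|\le C\lambda$. □

**Lemma 4.** *Work on the event of Lemma 3. Let $V=W-W'$ come from two new observations with latent vectors $Z$ and $Z'$. For every fixed $v$ with $|v|_2\le K$,*

$$\big\|[v^\top V]-v^\top(Z-Z')\big\|_2\le C\lambda,\qquad\big\|[v^\top V]\big\|_4\le C.$$

*Proof.* The variable $\xi:=v^\top(Z-Z')$ is centered Gaussian with bounded variance. Each $W_l-Z_l$ is a function of $Z_l$ alone. By Lemmas 1 and 3,

$$\|v^\top V-\xi\|_2^2=2\operatorname{Var}\sum_lv_l(W_l-Z_l)\le C\lambda^2.$$

The first claim follows because clipping is 1-Lipschitz and $|\xi-[\xi]|\le\lambda|\xi|^3$. The second follows from $|[v^\top V]-[\xi]|^4\le4\lambda^{-1}|v^\top V-\xi|^2$. □

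### B.2 Non-asymptotic Bounds for the Two Stages

**Proposition 1 (Approximate Inverse).** *With high probability, $|\hat\omega_k|_2\le K$ and $|\Sigma\hat\omega_k-e_k|_\infty\le C\lambda$ for all $k\le p$.*

*Proof.* The first bound holds because $|v_i|_2\le K$. Condition on a first fold satisfying Lemma 3, and fix $k$. Put $G_i:=S_i-S_{i-1}$, and let $\mathbb E_{i-1}$ denote expectation given the pairs used before step $i$. Lemma 4, applied to $v_i$ and to each $e_l$, gives

$$\mathbb E_{i-1}G_i=e_k-\Sigma v_i+B_i,\qquad|B_i|_\infty\le C\lambda,\qquad\mathbb E_{i-1}G_{il}^2\le C.$$

Also $|\lambda G_{il}|\le\lambda+1/2\le1$. Since the eigenvalues of $\Sigma$ are at least $1/K$,

$$u_i^\top(e_k-\Sigma v_i)\le u_{ik}-|u_i|_2\le0.\tag{B.3}$$

Let $\Psi_i:=\sum_l\cosh(\lambda S_{il})$. For $|x|\le1$ we have $e^x\le1+x+x^2$, and hence $\cosh(a+x)\le(1+x^2)\cosh a+x\sinh a$. Using (B.3) and $|u_i|_1\le\Psi_{i-1}$,

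$$\mathbb E_{i-1}\Psi_i\le(1+C\lambda^2)\Psi_{i-1}+\lambda u_i^\top B_i\le(1+C'\lambda^2)\Psi_{i-1}.$$

Thus $\mathbb E\Psi_{2N}\le pe^{C'N\lambda^2}=p(np)^{C'}$. Since $\exp(\lambda|S_{2N}|_\infty)\le2\Psi_{2N}$, Markov's inequality gives

$$|S_{2N}|_\infty\le C\log(np)/\lambda=CN\lambda$$

with probability at least $1-(np)^{-4}$.

The martingale differences $M_i:=G_i-\mathbb E_{i-1}G_i$ satisfy $|\lambda M_{il}/2|\le1$. The same exponential inequality gives $\mathbb E\exp(\pm\frac\lambda2\sum_iM_{il})\le e^{CN\lambda^2}$. By Markov's inequality and a union bound over $l$, we get $|\sum_iM_i|_\infty\le CN\lambda$ with probability at least $1-(np)^{-4}$. Finally,

$$N(e_k-\Sigma\hat\omega_k)=S_{2N}-\sum_iM_i-\sum_iB_i,$$

and a union bound over $k$ completes the proof. □

**Proposition 2 (Weighted Average Derivatives).** *Let $\delta_k:=\Sigma\hat\omega_k-e_k$ and $\gamma_k:=\sum_l\delta_{kl}\beta_l\,\mathbb Eg_l'(Z_l)$. Then $|\gamma_k|\le C$. With high probability,*

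$$\Big|\hat A_k(\varphi)-\int\varphi\,w\,\{\beta_kg_k'(z_k)+\gamma_k\}\,dz\Big|\le C\lambda$$

*for all $j\in J$, all $\psi\in\mathcal D$ and all $(k,\varphi)\in\{(1,\psi),(1,\psi s_j),(j,\psi),(j,\psi s_1)\}$.*

*Proof.* By the Cauchy–Schwarz inequality, $|\gamma_k|\le\sqrt K|\delta_k|_2\le\sqrt K(K^2+1)$. Condition on the first three folds, on the events of Lemma 3 and Proposition 1. In each of the four cases, $\varphi$ and $\partial_k\varphi$ are bounded by $C$ and are $C$-Lipschitz, because $\partial_k$ never falls on an estimated slope.

The summands in (2.4) are i.i.d. and bounded by $C/\lambda$. Their second moments are at most $C$ by Lemma 4 and $\mathbb EY^4\le K$. Bernstein's inequality puts $\hat A_k(\varphi)$ within $C\lambda$ of its mean with probability at least $1-2(np)^{-4}$. There are at most $Cp$ such averages, so it remains to compute their means.

We make three replacements in turn, each at a cost of at most $C\lambda$:

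1. Replace $[Y]$ by $Y$. Here $\|Y-[Y]\|_{4/3}\le\lambda\|Y\|_4^3$, and the term in braces in (2.4) is bounded in $L^4$.
2. Replace $[\hat\omega_k^\top V]$ by $\xi:=\hat\omega_k^\top(Z-Z')$, using Lemma 4.
3. Replace $(W_1,W_j)$ by $(Z_1,Z_j)$, using Lemma 3(i) and $\|Y(1+|\xi|)\|_2\le C$.

The term containing $Z'$ has mean zero, and $\mathbb E[Y\mid Z]=m(T)$. The mean is therefore

$$\mathbb E\big[m(T)\{\varphi\,\hat\omega_k^\top Z-\partial_k\varphi\}\big]+O(\lambda),\tag{B.4}$$

with $\varphi$ evaluated at $(Z_1,Z_j)$.

As a function of $Z$, the product $F:=m(T)\varphi$ is locally absolutely continuous in each coordinate. Both $F$ and its partial derivatives are square integrable. Stein's identity thus gives $\mathbb E[F\,\hat\omega_k^\top Z]=\mathbb E[(e_k+\delta_k)^\top\nabla F]$. The expectation in (B.4) becomes

$$\mathbb E\big[\varphi\,m'(T)\{\beta_kg_k'(Z_k)+\gamma_k+R_k\}\big]+\mathbb E\big[m(T)\{\delta_{k1}\partial_1\varphi+\delta_{kj}\partial_j\varphi\}\big],$$

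where $R_k:=\sum_l\delta_{kl}\beta_l\{g_l'(Z_l)-\mathbb Eg_l'(Z_l)\}$. The second expectation is $O(\lambda)$ by Proposition 1. By Lemma 1,

$$\mathbb ER_k^2\le K^2\sum_l\delta_{kl}^2\beta_l^2\le K^2|\delta_k|_\infty^2\le C\lambda^2.$$

Since $\varphi m'$ is bounded, dropping $R_k$ costs $O(\lambda)$. Lemma 2(i) now gives the claim. □

## Appendix C: Technical Proofs Related to Results in Section 3.2

Split $X=(X_A,X_B)$ into blocks of sizes $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$. Let $Z_A\sim\mathbb N(0,\mathbb I_{p_1})$ and

$$X_k=Z_k+\sigma_k\sin Z_k,\qquad k\le p_1,$$

where $\sigma_k=\eta_k/10$ for $k\in J\cup\{1\}$ and $\sigma_k=0$ otherwise. These margins satisfy Assumption 4 for large $L$, because the oscillation of the cosine over intervals of length $1/r$ is bounded away from zero.

For $a,b\in\mathbb R^{p_1}$, put $U:=b^\top X_A+a^\top Z_A$. Call $(a,b,\kappa)$ *admissible* if $|a|_2\le2$, $|b|_2\le2$, $b_1\ge1/2$, $0\le\kappa\le1/20$, and $|U-Z_k|\le1/5$ identically for $k=1$ or for $k=2$. For $x\in[0,4]$, define

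$$m_x(u):=e^{-9}\big(e^{x/2}\sin u+\kappa e^{2x}\sin2u\big).$$

Then $|m_x|\le1/2$. For $0\le y\le x$, convolving $m_x$ with the $\mathbb N(0,y)$ law gives $m_{x-y}$.

Let $Q(a,b,\kappa)$ be the law under which $Y\in\{\pm1\}$, $\mathbb E[Y\mid Z_A]=m_0(U)$, and $X_B\sim\mathbb N(0,\mathbb I_{p_2})$ is independent of $(Y,Z_A)$.

**Lemma 5.** *For admissible $(a,b,\kappa)$, there are laws $P_v\in\mathcal P$, indexed by $v\in\{\pm p_2^{-1/2}\}^{p_2}$, with $\beta=(b,v)/\sqrt{1+|b|_2^2}$ and*

$$\mathrm{TV}\Big(2^{-p_2}\sum_vP_v^n,\ Q(a,b,\kappa)^n\Big)\le\frac{7n}{\sqrt p}.$$

*Proof.* Let $\zeta\sim\mathbb N(0,1)$ and $G\sim\mathbb N(0,\mathbb I_{p_2})$ be independent of each other and of $Z_A$. Define $P_v$ by

$$\xi:=a^\top Z_A+\zeta,\qquad X_B:=v\xi+G,\qquad Y\in\{\pm1\},\qquad\mathbb E[Y\mid Z_A,\zeta,G]=m_4(U+2\zeta).$$

*The single-index form.* Given $X$, the variable $\zeta$ is normal with mean $(v^\top X_B-a^\top Z_A)/2$ and variance $1/2$. Hence $U+2\zeta$ is conditionally normal with mean $b^\top X_A+v^\top X_B$ and variance $2$, and

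$$\mathbb E[Y\mid X]=m_2(b^\top X_A+v^\top X_B).$$

This is (1.1) with the stated $\beta$ and link $m(u)=m_2(\nu u)$, where $\nu:=\sqrt{1+|b|_2^2}\in[1,\sqrt5]$.

*The assumptions.* Since $b^\top X_A+v^\top X_B=U+\zeta+v^\top G$,

$$\mathbb Em'(T)=\nu\,\mathbb Em_0'(U)\ge e^{-9}\big(e^{-1/2}-\tfrac15-\tfrac1{10}\big)>0.$$

The vector $(Z_A,v\zeta+G)$ is Gaussian with covariance eigenvalues in $[1,2]$. The linear map taking it to $(Z_A,X_B)$ has norm at most $3$, as does its inverse. So the correlation matrix of $(Z_A,X_B)$ has eigenvalues between two positive absolute constants, and the margins of $X_B$ are normal with bounded variance. The remaining conditions are immediate, and $P_v\in\mathcal P$ for large $K$.

*The distance.* Under $P_v$ we have $\mathbb E[Y\mid Z_A]=m_0(U)$, so $(Y,Z_A)$ has the same law as under $Q$. Draw $v$ uniformly and condition on $(Y_i,Z_{A,i},\zeta_i)_{i\le n}$, whose law does not depend on $v$. Write $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^\top$. The $p_2$ data columns of block $B$ are then independent, each with law

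$$\tfrac12\mathbb N(\boldsymbol\xi/\sqrt{p_2},\mathbb I_n)+\tfrac12\mathbb N(-\boldsymbol\xi/\sqrt{p_2},\mathbb I_n).$$

The $\chi^2$ divergence of this law from $\mathbb N(0,\mathbb I_n)$ is $\cosh(|\boldsymbol\xi|_2^2/p_2)-1$. We use $\mathrm{KL}\le\log(1+\chi^2)$ and $\log\cosh x\le x^2/2$, and note that discarding the $\zeta_i$ cannot increase the divergence. Since $\operatorname{Var}\xi\le5$,

$$\mathrm{KL}\Big(2^{-p_2}\sum_vP_v^n,\ Q^n\Big)\le\frac{\mathbb E|\boldsymbol\xi|_2^4}{2p_2}\le\frac{75n^2}p.$$

Pinsker's inequality completes the proof. □
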